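# How Many Monomials Does Al'brekht's Feedback Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2020 Krener extended Al'brekht's power series method to reaction-diffusion equations and proposed keeping only the slowly decaying monomials of the feedback. We ask how small the excess cost can be made with $N$ terms. We answer this for a polynomial reaction on a $d$ dimensional cube with Neumann boundary conditions, when the control operator is diagonal in the cosine modes and acts on the mean and on all modes that do not decay. The initial states range over a small ball of $H^s$, where $s\ge0$ exceeds the scaling-critical index $s_c$. Let $\gamma=(s-s_c)/d$. The best $N$ terms of Al'brekht's series have excess cost $N^{-2\gamma}$, and an explicit rule attains this rate. If the coefficients may be changed, subject to a gain bound, the best excess cost is $N^{-\min(4\gamma,\,2\gamma+1)}$. Both rates are sharp up to an error in the exponent that tends to zero with the radius of the ball. Selection by decay rate and degree attains no algebraic rate.

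## I. INTRODUCTION

A polynomial feedback for a distributed plant has to be stored and evaluated, so it can have only finitely many terms. Consider the plant

$$
\frac{\partial z}{\partial t}=\Delta z+Fz+f(z)+Gu,\qquad f(z)=\sum_{m=2}^p f_mz^m,\quad f_p\ne0, \tag{1}
$$

on $[0,1]^d$, with Neumann boundary conditions, real constants $F,f_m$ and initial state $z^0$. The criterion to be minimized is

$$
\mathcal C=\frac12\int_0^\infty \|z\|_0^2+\|u\|_0^2\ dt. \tag{2}
$$

Let $\phi_j$, $j\in\mathbb N_0^d$, be the orthonormal products of cosines. They are eigenfunctions of $A=\Delta+F$ with eigenvalues $\lambda_j=F-\pi^2|j|^2$. For $z=\sum\zeta_j\phi_j$ the norm of $H^\tau$ is defined by

$$
\|z\|_\tau^2=\sum_j\langle j\rangle^{2\tau}|\zeta_j|^2,\qquad \langle j\rangle=1+|j|,
$$

and $(\cdot,\cdot)$ is the $L^2$ pairing.

We make two standing assumptions. The first is that $G\phi_j=g_j\phi_j$ with bounded real $g_j$, where $g_0\neq0$ and $g_j\ne0$ whenever $\lambda_j\ge0$. This allows fully distributed control, and it also allows finitely many modal actuators. The second is that the state space is $H^s$ with

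$$
s\ge0,\qquad s>s_c=\frac d2-\frac2{p-1}. \tag{3}
$$

The index $s_c$ is the critical one for the scaling of $z_t=\Delta z+z^p$.

We call a trajectory *admissible* if it lies in $C([0,\infty);H^s)\cap L^2_{\rm loc}([0,\infty);H^{s+1})$, has finite cost, stays in a fixed small ball $\|z\|_s\le r_0$ and tends to zero in $H^s$. Near the origin, the optimal cost $V$ over admissible trajectories and the optimal feedback $\kappa$ satisfy the Hamilton-Jacobi-Bellman equations

$$
0=(\nabla V,Az+f(z))-\tfrac12\|G\nabla V\|_0^2+\tfrac12\|z\|_0^2,\qquad \kappa=-G\nabla V. \tag{4}
$$

We verify this in Section III. There we also show that for $s=0$ the restriction to a ball does not change the optimum.

Al'brekht's method [1], as extended by Krener [2], expands $\kappa$ in *terms* $c\,\zeta_{j_1}\cdots\zeta_{j_k}\phi_i$ with $k\geq 1$. A *polynomial feedback* is any finite sum of such expressions with real coefficients. A *partial feedback* keeps finitely many terms of $\kappa$, with their exact coefficients.

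Under the linear closed loop dynamics the mode $\zeta_j$ decays at the rate $\omega_j=\sqrt{\lambda_j^2+g_j^2}$. Krener's partial feedback keeps the monomials whose decay rate $\omega_{j_1}+\cdots+\omega_{j_k}$ is below a threshold, and it worked well in his three mode simulation. This raises the question of which terms should be kept, and what is lost by keeping only $N$ of them.

The *loss* of a polynomial feedback $\tilde\kappa$ on the ball of radius $r$ is

$$
L_r(\tilde\kappa)=\sup_{\|z^0\|_s\le r}\big(\mathcal C-V(z^0)\big).
$$

Here $\mathcal C$ is evaluated along the closed loop trajectory, and is taken to be infinite if that trajectory is not admissible. Let $E_r^{\rm part}(N)$ be the infimum of the loss over partial feedbacks with at most $N$ terms. Let $E_r^{\rm poly}(N)$ be the infimum over all polynomial feedbacks with at most $N$ terms that obey the *gain bound*

$$
\|\tilde\kappa(z)\|_s\le1\quad\text{for all complex }z\text{ with }\|z\|_s\le r. \tag{5}
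$$

Every partial feedback obeys (5) when $r\le r_0$. The degree is unrestricted in both infima.

**Theorem 1.** *Under the standing assumptions put*

$$
\gamma=\frac{s-s_c}{d},\qquad \gamma'=\min\Big(2\gamma,\ \gamma+\frac12\Big).
$$

*For every $\eta>0$ there is an $r_\eta>0$ such that, for each $0<r\le r_\eta$ and all sufficiently large $N$,*

$$
N^{-2\gamma-\eta}\le E^{\rm part}_r(N)\le N^{-2\gamma+\eta}, \tag{6}
$$

$$
N^{-2\gamma'-\eta}\le E^{\rm poly}_r(N)\le N^{-2\gamma'+\eta}. \tag{7}
$$

*The feedbacks that give the upper bounds exponentially stabilize the ball of radius $r$. The lower bounds hold for every $0<r\le r_0$.*

Since $\gamma'>\gamma$, the Taylor coefficients are not the best coefficients to use, however well the terms are chosen. Choosing the terms by decay rate does much worse than either bound.

**Theorem 2.** *Under the standing assumptions let $\kappa_{\Lambda,K}$ keep the terms of $\kappa$ of degree at most $K$ and decay rate at most $\Lambda$, and let $N(\Lambda,K)$ be their number. For every $\eta>0$ and $0<r\le r_0$ there is a $c>0$ such that*

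$$
L_r(\kappa_{\Lambda,K})\ge c\,\big(1+N(\Lambda,K)\big)^{-\eta}\qquad\text{for all }\Lambda,K\ge1.
$$

*The same holds if the decay rate is replaced by $\max_l\omega_{j_l}$, that is, if all monomials of degree at most $K$ in the leading modes are kept.*

Our lower bounds use only the $\phi_0$ component of the feedback. So both theorems remain true if $N$ counts distinct monomials instead of terms.

Section II estimates Al'brekht's coefficients uniformly in the degree. In Section III we complete the square to express the loss. Section IV constructs the feedbacks and Section V proves the lower bounds. Section VI returns to Krener's rod.

There is related work in both control and approximation theory. Lukes [3] proved that Al'brekht's series converges in finite dimensions. Breiten, Kunisch and Pfeiffer [4], [5] estimated the error of complete Taylor feedbacks of fixed degree for infinite dimensional plants. Sparse polynomial feedbacks were computed by Azmi, Kalise and Kunisch [6], and Corbin and Kramer [7] compute the higher degree terms in a reduced space. We know of no earlier sharp rate in the number of terms.

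Upper bounds for $N$-term approximation from summability of coefficients are standard, see Cohen and DeVore [8]. For a map that is holomorphic on $H^\tau$, Herrmann, Schwab and Zech [9] obtain uniform errors on balls of $H^s$ with exponent at most $(s-\tau)/d-1$. For Krener's rod with $L^2$ data this gives no rate. Adcock, Dexter and Moraga [10] prove lower bounds over whole classes of holomorphic maps, whereas ours concern the closed loop cost of each individual plant.

Our selection rule is a relative of the iterated hyperbolic crosses that Faou, Nobile and Vuillot [11] use for products of fixed degree. We also borrow three ideas: the expansion of Picard iterates in Fourier coefficients, as in Christ [12]; the isolation of one iterate to get a lower bound, as in Bejenaru and Tao [13]; and sparsification by sampling and rescaling [14], [15], which we analyze with a theorem of Boedihardjo [16].

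## II. AL'BREKHT'S METHOD IN MODAL COORDINATES

We write

$$
\alpha=\frac2{p-1},\qquad \rho=s+\alpha=d\Big(\gamma+\frac12\Big)>\frac d2 .
$$

Constants $c,C>0$ depend on the plant, on $s$ and on parameters that have been fixed. The constant in $C^k$ does not depend on $k$.

The quadratic part of (4) is a diagonal Riccati equation. Its stabilizing solution is

$$
V^{[2]}=\tfrac12\sum_j P_j\zeta_j^2,\qquad P_j=\frac1{\omega_j-\lambda_j}.
$$

Let $P$ and $\Omega$ be the diagonal operators with entries $P_j\asymp\langle j\rangle^{-2}$ and $\omega_j\asymp\langle j\rangle^2$. Then $A-G^2P=-\Omega$. At degree $k\ge3$ equation (4) reads

$$
\sum_j\omega_j\zeta_j\frac{\partial V^{[k]}}{\partial\zeta_j}
=\sum_m f_m(\nabla V^{[k+1-m]},z^m)-\frac12\sum_{\substack{a+b=k+2\\ a,b\ge3}}(G\nabla V^{[a]},G\nabla V^{[b]}), \tag{8}
$$

with $V^{[a]}=0$ for $a<2$. It is solved by dividing each coefficient on the right by the decay rate of its monomial.

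By induction, $\zeta_{j_1}\cdots\zeta_{j_k}$ occurs in $V^{[k]}$ only if in each coordinate some signed sum of $j_1,\dots,j_k$ vanishes. So every coefficient is a finite sum, and $\nabla V^{[k]}$ maps the space $\mathcal T$ of cosine polynomials into itself.

To estimate the coefficients we follow the optimal trajectory. Take $z^0\in\mathcal T$ and solve the optimal closed loop equation from $\varepsilon z^0$ as a formal power series in $\varepsilon$. Each coefficient takes values in a finite dimensional subspace of $\mathcal T$ and decays exponentially. Put $y=\nabla V(z)$ and $w=y-Pz$. Differentiating (4) gives $\dot y=-Ay-z-f'(z)y$. The Riccati equation then gives

$$
\dot z=-\Omega z+f(z)-G^2w,\qquad \dot w=\Omega w-Pf(z)-f'(z)y. \tag{9}
$$

These equations, the initial condition and decay at infinity determine $w$ and $z$ uniquely, order by order.

We solve (9) in exponentials. For $j\in\mathbb Z^d$ let $\bar j$ be the vector of absolute values of its coordinates, and let $\nu(j)$ be the number of its nonzero coordinates. Set $\omega_j=\omega_{\bar j}$, and likewise for $P_j$ and $g_j$. Then

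$$
z^0=\sum_{j\in\mathbb Z^d}c_je^{\mathrm i\pi j\cdot x},\qquad c_j=2^{-\nu(j)/2}\zeta_{\bar j}.
$$

A *word* of length $k$ is a sequence $J=(j_1,\dots,j_k)$ in $\mathbb Z^d$. We write $\Sigma J$ for its sum, $c_J=c_{j_1}\cdots c_{j_k}$, and $J_1J_2$ for concatenation. For a single letter let $Z_j(t)=e^{-\omega_jt}$ and $Y_j=P_jZ_j$. For a longer word with $\Sigma J=i$ let

$$
\begin{aligned}
\Phi_J&=\sum_m f_m\sum_{J=J_1\cdots J_m}Z_{J_1}\cdots Z_{J_m},\\
\Psi_J&=\sum_m mf_m\sum_{J=J_1\cdots J_m}Z_{J_1}\cdots Z_{J_{m-1}}Y_{J_m},\\
W_J(t)&=\int_t^\infty e^{-\omega_i(t'-t)}\,(P_i\Phi_J+\Psi_J)(t')\,dt',\\
Z_J(t)&=\int_0^te^{-\omega_i(t-t')}\,(\Phi_J-g_i^2W_J)(t')\,dt',\\
Y_J&=P_iZ_J+W_J .
\end{aligned} \tag{10}
$$

The inner sums run over splittings into nonempty words. The series with $\varepsilon^k$ coefficient $\sum_J Z_Jc_Je^{\mathrm i\pi\Sigma J\cdot x}$, summed over words of length $k$, and the corresponding series for $w$ and $y$ solve (9).

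Now set $t=0$ and average over reflections of the coordinates of $x$. With $\chi_i(x)=\prod_{a=1}^d\cos(\pi i_ax_a)$ we get

$$
\nabla V^{[k+1]}(z^0)=\sum_{J\text{ of length }k}Y_J(0)\,c_J\,\chi_{\Sigma J}. \tag{11}
$$

Each word contributes to a single term of $\kappa$.

The size of $Y_J(0)$ is governed by a product. We assemble $J$ by merging adjacent pieces, and for each merger we charge the smaller of the two frequencies. Precisely, let $h(j)=1$ for single letters, and

$$
h(J)=\min_{J=J'J''}h(J')\,h(J'')\min\big(\langle\Sigma J'\rangle,\langle\Sigma J''\rangle\big),\qquad q(J)=\langle\Sigma J\rangle\,h(J).
$$

**Lemma 1.** *For words of length $k$:*

*(a) $q(J)\le2^k\langle j_1\rangle\cdots\langle j_k\rangle$.*

*(b) If $\sigma>d$ then $\sum_{\Sigma J=i}h(J)^{-\sigma}\le C_\sigma^k$ for every $i$.*

*(c) $|Y_J(0)|\le C^kq(J)^{-\alpha}$.*

*Proof.* Since $\langle i+i'\rangle\le2\max(\langle i\rangle,\langle i'\rangle)$, we have

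$$
q(J'J'')\le2\,q(J')\,q(J''), \tag{12}
$$

and (a) follows.

For the other parts we use a majorant. Suppose nonnegative numbers satisfy

$$
b_1\le C,\qquad b_k\le C\sum_{m=2}^p\ \sum_{k_1+\cdots+k_m=k}b_{k_1}\cdots b_{k_m}\quad(k\geq2). \tag{13}
$$

They are dominated by the Taylor coefficients of the analytic solution of $b=Cx+C(b^2+\cdots+b^p)$ with $b(0)=0$. So they grow at most geometrically.

For (b) let $b_k$ be the supremum over $i$ of the sum in question. We have

$$
h(J)^{-\sigma}\le\sum_{J=J'J''}h(J')^{-\sigma}h(J'')^{-\sigma}\big(\langle\Sigma J'\rangle^{-\sigma}+\langle\Sigma J''\rangle^{-\sigma}\big).
$$

Hence $b_k\le2\big(\sum_j\langle j\rangle^{-\sigma}\big)\sum_{k'+k''=k}b_{k'}b_{k''}$, which implies (13).

For (c) we use the norms $|\psi|_i=\|\psi\|_{L^\infty}+\langle i\rangle^2\|\psi\|_{L^1}$ on functions of $t\ge0$. Both integral operators in (10) map $L^1$ into $|\cdot|_i$, with bounds independent of $i$. Also

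$$
\|\psi\|_{L^{m-1}}\le\langle i\rangle^{-2/(m-1)}|\psi|_i\le\langle i\rangle^{-\alpha}|\psi|_i,\qquad 2\le m\le p.
$$

Let $b_k$ be the least constant such that all words of length $k$ satisfy

$$
|Z_J|_i+\langle i\rangle^\alpha|Y_J|_i\le b_k\,h(J)^{-\alpha},\qquad i=\Sigma J.
$$

Then $b_1<\infty$ because $\alpha\le2$.

Consider a splitting $J=J_1\cdots J_m$ with lengths $k_l$. Removing the pieces from the left, one at a time, shows that $h(J)\le q(J_1)\cdots q(J_{m-1})h(J_m)$. Apply Hölder's inequality with the last factor in $L^\infty$ and the others in $L^{m-1}$. Using (12) in the second line, we get

$$
\begin{aligned}
\|Z_{J_1}\cdots Z_{J_m}\|_{L^1}&\le b_{k_1}\cdots b_{k_m}\,h(J)^{-\alpha},\\
\|Z_{J_1}\cdots Z_{J_{m-1}}Y_{J_m}\|_{L^1}&\le\prod_l b_{k_l}q(J_l)^{-\alpha}\le C\,b_{k_1}\cdots b_{k_m}\,q(J)^{-\alpha}.
\end{aligned}
$$

Let $b$ be the double sum in (13). Since $P_i\le C\langle i\rangle^{-\alpha}$, the equations (10) give in turn

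$$
|W_J|_i\le Cb\,q(J)^{-\alpha},\qquad |Z_J|_i\le Cb\,h(J)^{-\alpha},\qquad |Y_J|_i\le Cb\,q(J)^{-\alpha}.
$$

So (13) holds. ∎

We now normalize in $H^s$. Put $\xi_j=\langle j\rangle^sc_j$, so that $\|\xi\|_{\ell^2}$ is the $H^s$ norm of the state. Put $\xi_J=\prod_l\xi_{j_l}$ and $a_J=Y_J(0)\prod_l\langle j_l\rangle^{-s}$. Parts (a) and (c) and $s\ge0$ give

$$
|a_J|\le C^kq(J)^{-\rho}. \tag{14}
$$

For any set $S$ of words of length $k$ let $y_S(z)=\sum_{J\in S}a_J\xi_J\chi_{\Sigma J}$. Averaging over reflections does not increase Sobolev norms. So the Cauchy-Schwarz inequality, applied at each value of $\Sigma J$, gives for complex $z$

$$
\|y_S(z)\|_\tau\le\sup_i\ \langle i\rangle^\tau\Big(\sum_{J\in S,\ \Sigma J=i}a_J^2\Big)^{1/2}\|z\|_s^k. \tag{15}
$$

By (14) and Lemma 1(b) with $\sigma=2\rho$,

$$
\|y_S(z)\|_\rho\le C^k\|z\|_s^k. \tag{16}
$$

We fix $r_0\le1/2$ so small that, on the complex ball $\|z\|_s\le2r_0$, every series $\sum_ky_{S_k}$ converges uniformly in $H^\rho$ and $\|G\sum_ky_{S_k}\|_\rho\le1$. Then $\kappa$ and all its partial feedbacks obey (5) for $r\le r_0$.

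By Euler's identity the series for $V$ also converges on this ball. Its gradient is a bounded holomorphic map into $H^\rho$, and (4) holds at the real points of $\mathcal T$ in the ball.

## III. COMPLETING THE SQUARE

We need the product estimate

$$
\|z_1\cdots z_m\|_s\le C\prod_l\|z_l\|_{s+2/m},\qquad 2\le m\le p. \tag{17}
$$

If $i=j_1+\cdots+j_m$ and $\langle j_m\rangle$ is the largest of the $\langle j_l\rangle$, then

$$
\langle i\rangle^s\prod_{l\le m}\langle j_l\rangle^{-s-2/m}\le C\prod_{l<m}\langle j_l\rangle^{-\rho}.
$$

The right side is square summable, so (17) follows as (15) did. By interpolation, $\|f(z)\|_s\le C\|z\|_{s+1}^2$ when $\|z\|_s\le1$.

For $T\le\infty$ let $X_T$ be the space of continuous $H^s$ valued functions with finite norm $\|z\|_{L^\infty(0,T;H^s)}+\|z\|_{L^2(0,T;H^{s+1})}$. This norm dominates that of $L^m(0,T;H^{s+2/m})$. So on the unit ball of $X_T$, uniformly in $T$,

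$$
\|f(z)-f(\tilde z)\|_{L^1(0,T;H^s)}\le C\big(\|z\|_{X_T}+\|\tilde z\|_{X_T}\big)\|z-\tilde z\|_{X_T}. \tag{18}
$$

The energy estimate for $\dot z=-\Omega z+\psi_1+\psi_2$ is

$$
\|z\|_{X_T}\le C\big(\|z^0\|_s+\|\psi_1\|_{L^1(0,T;H^s)}+\|\psi_2\|_{L^2(0,T;H^s)}\big). \tag{19}
$$

For $T\le1$ it also holds with $A$ in place of $-\Omega$. The $L^m$ norms of a given solution are small on short time intervals, so (17) and (19) also give uniqueness under any locally Lipschitz feedback.

Along an admissible trajectory $f(z)+Gu$ is locally integrable with values in $H^0$. The norm of $e^{At}$ from $H^0$ to $H^{3/2}$ is $O(t^{-3/4})$ near $t=0$. Hence $z\in L^1_{\rm loc}H^{3/2}$ and $\dot z\in L^1_{\rm loc}H^{-1/2}$.

The map $\nabla V$ is bounded and continuous into $H^\rho\subset H^{1/2}$. Projecting $z$ on finitely many modes and passing to the limit therefore justifies both the chain rule and (4), for almost every $t$. They give

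$$
\frac d{dt}V(z)=\tfrac12\|u-\kappa(z)\|_0^2-\tfrac12\|z\|_0^2-\tfrac12\|u\|_0^2,
$$

and so

$$
\mathcal C-V(z^0)=\frac12\int_0^\infty\|u-\kappa(z)\|_0^2\,dt. \tag{20}
$$

**Lemma 2.** *Given $0<R\le r_0$ there are $\delta,r_*>0$ with the following property. Suppose $e=\tilde\kappa-\kappa$ is holomorphic on the complex ball $\|z\|_s\le R$, is real at real points and vanishes at $0$. Suppose $\|e\|_s\le\delta$ and $\|e\|_0\le\epsilon$ on that ball. Then for $r\le r_*$ the feedback $\tilde\kappa$ obeys (5), exponentially stabilizes the ball of radius $r$, and has $L_r(\tilde\kappa)\le C\epsilon^2$.*

*Proof.* The closed loop equation is

$$
\dot z=-\Omega z+f(z)+G\big(\kappa(z)+GPz+e(z)\big).
$$

The last term vanishes at $0$. By Cauchy's estimates its Lipschitz constant in $H^s$, on a ball of radius $r'\le R/2$, is at most $C(r'+\delta/R)$. For small $r'$ and $\delta$, (18) and (19) give a contraction in $X_\infty$. Every sufficiently small $z^0$ thus has a solution with $\|z\|_{X_\infty}\le C\|z^0\|_s$.

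After decreasing $r_*$ we may restart this estimate at any time $t$, and get

$$
\sup_{t'\ge t}\|z(t')\|_s^2+\int_t^\infty\|z\|_s^2\,dt'\le C\|z(t)\|_s^2.
$$

So the integral decays exponentially in $t$, and then so does $\|z(t)\|_s$.

By the Schwarz lemma $\|e(z)\|_0\le\epsilon\|z\|_s/R$, and (20) gives the bound on the loss. The same lemma gives $\|\kappa(z)\|_s\le1/2$ for $\|z\|_s\le r_0$, so (5) holds if $\delta\le1/2$. ∎

Taking $e=0$ and using (20), we see that $V$ is the optimal cost near the origin and $\kappa$ is the optimal feedback.

When $s=0$ we have $|(f(z),z)|\le C\|z\|_0\|z\|_1^2$ in the ball, and we take $r_0$ small enough for the diffusion to absorb this term. Then $\frac d{dt}\|z\|_0^2\le C(\|z\|_0^2+\|u\|_0^2)$ as long as $\|z\|_0\le r_0$. So leaving the ball from a small initial state costs at least a fixed amount, and a trajectory of finite cost that stays in the ball tends to zero. For small $z^0$ the function $V$ is then also the unconstrained optimal cost.

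## IV. SPARSE FEEDBACKS

We now prove the upper bounds of Theorem 1. Fix $\sigma$ with $d<\sigma<2\rho$. For a word of length $k$ put $\hat q(J)=B^kq(J)$. By Lemma 1(b) we can choose $B\ge1$ so that

$$
\sum_{\text{all }J}\hat q(J)^{-\sigma}\le1.
$$

By (14), $|a_J|\le C_1^k\hat q(J)^{-\rho}$ for some $C_1$. All errors below are measured on the complex $H^s$ ball of radius $R=\min(r_0,1/(4C_1))$.

For a large threshold $\Theta$ let

$$
\mathcal W=\{J:\hat q(J)\le\Theta\},\qquad \epsilon=\Theta^{\sigma/2-\rho}.
$$

Then $\mathcal W$ has at most $\Theta^\sigma$ elements, and $\sum_{J\notin\mathcal W}\hat q(J)^{-2\rho}\le\epsilon^2$. By (15), any collection of words outside $\mathcal W$ contributes at most $C\epsilon$ to the feedback in $H^0$. By (16) it contributes at most $C$ in $H^\rho$. By interpolation it contributes at most $C\epsilon^{1-s/\rho}$ in $H^s$, and this tends to zero with $\epsilon$.

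**The partial feedback.** Keep a term of $\kappa$ if at least one word of $\mathcal W$ contributes to it. This choice is made without computing any coefficient. All the words of a discarded term lie outside $\mathcal W$, so Lemma 2 applies when $\Theta$ is large.

With $\Theta=N^{1/\sigma}$ there are at most $N$ terms, and

$$
L_r\le CN^{-2(\rho/\sigma-1/2)}.
$$

Since $\rho/\sigma-1/2\to\gamma$ as $\sigma\downarrow d$, the upper bound in (6) follows. The radius depends on $\sigma$, hence on $\eta$, but not on $N$.

**Changing the coefficients.** The idea is to let one term stand in for many small ones. The norm of a real tensor will mean its norm as a multilinear form on Euclidean spaces. We use the following result [16, Corollary 1.6].

*Let $\Xi$ be a tensor of order $n$, each of whose indices takes $D$ values. Suppose its entries are independent, have mean zero and are bounded in modulus by $b$. Let $v^2$ be the largest sum of variances of entries obtained by varying one index and fixing the others. Then, with a universal constant $C$,*

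$$
\mathbb E\|\Xi\|\le4n^{3/2}v+Cn^3(\ln D)^2b.
$$

Let $\mathcal W'$ consist of the words of $\mathcal W$ with $\langle\Sigma J\rangle\le\epsilon^{-1/\rho}$. By (16) the words of $\mathcal W\setminus\mathcal W'$ also contribute at most $C\epsilon$ in $H^0$ and $C\epsilon^{1-s/\rho}$ in $H^s$. We discard all words outside $\mathcal W'$.

Keep each $J\in\mathcal W'$ independently with probability

$$
\beta_J=\min\big(1,\ \hat q(J)^{-\rho}/\epsilon\big),
$$

and give it the coefficient $a_J/\beta_J$ if it is kept. The change $\Xi_J$ in its coefficient has mean zero, and $|\Xi_J|\le C_1^k\epsilon$.

First we count the kept words. If $\sigma\le\rho$ then $\beta_J\le\hat q(J)^{-\sigma}\epsilon^{-\sigma/\rho}$. If $\sigma>\rho$ then

$$
\beta_J\le\hat q(J)^{-\sigma}\,\Theta^{\sigma-\rho}/\epsilon=\hat q(J)^{-\sigma}\epsilon^{-\sigma/(2\rho-\sigma)}.
$$

In both cases the expected number is at most $\epsilon^{-1/\gamma_\sigma}$, where

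$$
\gamma_\sigma=\min\Big(\frac\rho\sigma,\ \frac{2\rho}\sigma-1\Big).
$$

Next we bound the error. For each $k$ form the tensor $\Xi^{[k]}$ of order $k+1$ with entry $\Xi_J$ at $(j_1,\dots,j_k,\Sigma J)$ for $J\in\mathcal W'$, and zeros elsewhere. Each index takes at most $\Theta^\sigma$ values at these positions. Any $k$ of the indices determine the remaining one, so $v\le C_1^k\epsilon$. Hence

$$
\mathbb E\|\Xi^{[k]}\|\le Ck^3C_1^k\,\epsilon\ln^2\Theta .
$$

Split $\xi$ into real and imaginary parts. We see that sampling changes the feedback by at most $C\sum_k(2R)^k\|\Xi^{[k]}\|$ in $H^0$. Since $2RC_1\le1/2$, this has expectation at most $C\epsilon\ln^2\Theta$.

By Markov's inequality there is an outcome in which the count and this error are both at most three times the bounds on their expectations. The sampling error contains only modes with $\langle i\rangle\le\epsilon^{-1/\rho}$. So its $H^s$ norm is at most $C\epsilon^{1-s/\rho}\ln^2\Theta$, which tends to zero.

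Choose $\Theta$ so that $3\epsilon^{-1/\gamma_\sigma}=N$. For large $N$, Lemma 2 gives a polynomial feedback with at most $N$ terms that obeys (5) and has

$$
L_r\le CN^{-2\gamma_\sigma}\ln^4N.
$$

Since $\gamma_\sigma\to\gamma'$ as $\sigma\downarrow d$, the upper bound in (7) follows.

## V. LOWER BOUNDS ON THE LOSS

We first find a large block of coefficients that have the same sign. We then show that a small loss forces the feedback to reproduce this block.

Fix an integer $n\ge2$ and put $\ell=n(p-1)$ and $k=\ell+1$. Let $M$ be a positive integer. For $1\le l\le\ell$ let $I_l$ be the set of modes whose coordinates all lie in $[(k+l)M,(k+l+1)M)$. Let

$$
I_k=I_1+\cdots+I_\ell,\qquad Q=M^{d\ell}.
$$

The sets $I_1,\dots,I_k$ are disjoint. Constants may now depend on $n$, but not on $M$.

**Lemma 3.** *Let $j_l\in I_l$ for $1\le l\le k$. The coefficient of $\zeta_{j_1}\cdots\zeta_{j_k}\phi_0$ in $\kappa$ vanishes unless $j_k=j_1+\cdots+j_\ell$. For $M\ge M_0(n)$ the $Q$ remaining coefficients have a common sign and modulus at least $cM^{-2n}$.*

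We call these $Q$ terms the $(n,M)$ *block*.

*Proof.* A contributing word has sum zero, and is obtained from $(j_1,\dots,j_k)$ by a permutation and changes of sign. In each coordinate, $j_1+\cdots+j_\ell$ and $j_k$ differ by less than $\ell M$. Changing some but not all of the signs in the former lowers its modulus by more than $2kM$. So the signs of $j_1,\dots,j_\ell$ agree in each coordinate, and $j_k=j_1+\cdots+j_\ell$.

The recursion (10) is invariant under reflections of coordinates. By (11), the coefficient is therefore $-g_0$ times a fixed positive multiple of $\sum Y_J(0)$, where $J$ runs over the permutations of $(j_1,\dots,j_\ell,-j_k)$.

Every proper subword $J'$ of such a word has $\langle\Sigma J'\rangle\asymp M$. So $\omega_{\Sigma J'}\asymp M^2$ and $P_{\Sigma J'}\asymp M^{-2}$. We use the norm $\|\psi\|_{L^\infty}+M^2\|\psi\|_{L^1}$. It is submultiplicative, and for these subwords each integration in (10) gains a factor $CM^{-2}$.

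If $J'$ has length $k'$, put $n'=(k'-1)/(p-1)$. Induction on $k'$ gives

$$
Z_{J'}=O(M^{-2n'}),\qquad W_{J'},\,Y_{J'}=O(M^{-2n'-2}).
$$

Indeed, a product of $m$ factors in $\Phi_{J'}$ is $O(M^{-2n'+2(m-1)/(p-1)})$, and the corresponding product in $\Psi_{J'}$ is smaller by a factor $M^{-2}$.

The same count shows that $W_{J'}$ and the products with $m<p$ contribute $o(M^{-2n'})$ to $Z_{J'}$. Let $Z^+$ and $\Phi^+$ be defined by (10) with $f(z)=z^p$ and with $W$ omitted. They are nonnegative, and they vanish unless $n'$ is an integer. We have

$$
Z_{J'}=f_p^{n'}Z^+_{J'}+o(M^{-2n'}),
$$

where the first term is read as zero for noninteger $n'$.

For the whole word $Z_J(0)=0$, so $Y_J(0)=W_J(0)$. The bounds above give $\|\Psi_J\|_{L^1}=O(M^{-2n-2})$, and, uniformly over these words,

$$
Y_J(0)=P_0f_p^n\int_0^\infty e^{-\omega_0t}\,\Phi^+_J(t)\,dt+o(M^{-2n}).
$$

At each stage of the positive recursion keep only the splitting whose first $p-1$ pieces are single letters. By induction this gives

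$$
\Phi_J^+(t)\ge\frac{t^{n-1}}{(n-1)!}\,e^{-CM^2t}.
$$

So the integral is at least $cM^{-2n}$. ∎

Formula (20) controls the error only along trajectories, and a high frequency state decays quickly. The next lemma recovers the error at a cost of $M^2$. What matters is that this power does not grow with the degree.

**Lemma 4.** *Let $0<r\le r_0$ and $0<\theta<1/2$. Suppose a polynomial feedback $\tilde\kappa$ obeys (5) and has loss $L=L_r(\tilde\kappa)\le1$. Put $e=\tilde\kappa-\kappa$. If the real functions $z_1,\dots,z_k$ contain only modes with $\langle j\rangle\le M$, then*

$$
\|D^ke(0)[z_1,\dots,z_k]\|_0\le CM^2L^{1/2-\theta}\prod_l\|z_l\|_s .
$$

*The constant depends on $k,\theta,r$, but not on $M$ or $\tilde\kappa$.*

*Proof.* We use the following fact twice. Suppose a holomorphic map $\Gamma$ between complexified Hilbert spaces is bounded by $C_0$ on a ball about $0$, and by $\delta$ at its real points. Then at the real points of the ball of half the radius,

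$$
\|D^k\Gamma\|\le C\delta^{1-\theta}, \tag{21}
$$

where $C$ depends only on $k,\theta,C_0$ and the radius. To see this we may assume $\delta\le C_0$. Restrict $\Gamma$ to a real segment and bound a derivative of order at least $k/\theta$ by Cauchy's estimate. Then apply the Landau-Kolmogorov interpolation inequality on the segment, and polarize.

By (5), $\tilde\kappa$ has Lipschitz constant at most $2/r$ on the complex ball of radius $r/2$. So (18) and (19) give $T,r_1>0$, independent of $\tilde\kappa$, such that every complex $z^0$ with $\|z^0\|_s<r_1$ has a closed loop solution with

$$
\|z\|_{X_{2T}}\le C\|z^0\|_s\le r/2.
$$

This solution is a uniform limit of Picard iterates, so it is holomorphic in $z^0$.

Let $\psi(t)=e(z(t))$, and let $\Gamma(z^0)\in L^2(0,T;H^0)$ be its restriction to $(0,T)$. The map $\Gamma$ is holomorphic and bounded by $2\sqrt T$. By (20) it is bounded by $\sqrt{2L}$ at real points. So by (21) its Lipschitz constant on the real ball of radius $r_1/2$ is at most $CL^{(1-\theta)/2}$.

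Now let $z^0$ be real, with modes $\langle j\rangle\le M$ and with $\|z^0\|_s\le r_2$, where $r_2$ is small. Then

$$
\|Az^0+f(z^0)+G\tilde\kappa(z(t))\|_s\le CM^2 .
$$

For $t_1\le\min(T,M^{-2})$ the constant function $z^0$ has $X_{t_1}$ norm at most $2r_2$. Applying (18) and (19) to $z-z^0$ gives

$$
\|z-z^0\|_{X_{t_1}}\le Cr_2\|z-z^0\|_{X_{t_1}}+CM^2t_1 .
$$

So $\|z(t_1)-z^0\|_s\le CM^2t_1$ for a suitable $r_2$ independent of $M$.

The closed loop is autonomous, so $\Gamma(z(t_1))=\psi(\cdot+t_1)$. Hence for all small $t_1$,

$$
\|\psi(\cdot+t_1)-\psi\|_{L^2(0,T;H^0)}\le CM^2L^{(1-\theta)/2}\,t_1.
$$

It follows that $\psi$ has norm at most $CM^2L^{(1-\theta)/2}$ in $H^1(0,T;H^0)$. The same bound then holds for $\psi(0)=e(z^0)$ in $H^0$.

Finally apply (21) to the restriction of $e$ to the modes $\langle j\rangle\le M$, on the ball of radius $r_2$. Since $(1-\theta)^2/2\ge1/2-\theta$, the lemma follows. ∎

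**Proof of the lower bounds in Theorem 1.** Let $\tilde\kappa$ obey (5) and have at most $N$ terms. We may assume that its loss $L$ is at most one.

Let $\mathcal E$ be the tensor on $I_1\times\cdots\times I_k$ whose entries are the coefficients of $\zeta_{j_1}\cdots\zeta_{j_k}\phi_0$ in $e$, multiplied by $\prod_l\langle j_l\rangle^{-s}$. Since the $I_l$ are disjoint, $\mathcal E$ represents $(D^ke(0)[\,\cdots],\phi_0)$ on these modes in orthonormal bases of $H^s$. By Lemma 4,

$$
\|\mathcal E\|\le CM^2L^{1/2-\theta}. \tag{22}
$$

Call an entry *occupied* if $\tilde\kappa$ has a term there. Let $M\ge M_0(n)$. By Lemma 3 all the nonzero unoccupied entries have the same sign, and those in the block have modulus at least

$$
a=cM^{-2n-sk}=c\,Q^{-\gamma-1/2}M^{-s}. \tag{23}
$$

Evaluate $\mathcal E$ on the $k$ unit vectors with constant positive entries. This gives the sum of all its entries times $v=\prod_l|I_l|^{-1/2}$, where

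$$
c\,Q^{-1/2}M^{-d/2}\le v\le Q^{-1/2}.
$$

If $Q\ge2N$, the unoccupied entries contribute in modulus at least

$$
\tfrac12aQv\ge c\,Q^{-\gamma}M^{-s-d/2}. \tag{24}
$$

For large $N$ we draw three conclusions.

1. Suppose $\tilde\kappa$ is a partial feedback, and take the least $M$ with $Q\ge2N$. The occupied entries are zero. So (24) gives $\|\mathcal E\|\ge cN^{-\gamma}M^{-s-d/2}$.

2. For any $\tilde\kappa$ take the same $M$. Some entry of the block is unoccupied. So (23) gives $\|\mathcal E\|\ge cN^{-\gamma-1/2}M^{-s}$.

3. For any $\tilde\kappa$ take the least $M$ with $Q\ge2N^2$. Every entry has modulus at most $\|\mathcal E\|$, so the occupied entries contribute at most $Nv\|\mathcal E\|\le\|\mathcal E\|$. Then (24) gives $2\|\mathcal E\|\ge cN^{-2\gamma}M^{-s-d/2}$.

In all three cases $M\le CN^{2/(d\ell)}$. With $\beta=\gamma$, $\gamma+\frac12$ and $2\gamma$ respectively, (22) yields

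$$
L^{1/2-\theta}\ge c\,N^{-\beta-(4+2s+d)/(d\ell)} .
$$

Choose $n$ large and $\theta$ small, depending on $\eta$. The first case gives the lower bound in (6), and the other two give the lower bound in (7). ∎

**Proof of Theorem 2.** Let $L$ be the loss of $\kappa_{\Lambda,K}$. Suppose it omits a term of an $(n,M)$ block with $M\ge M_0(n)$. Then (22) with $\theta=1/4$ and (23) give

$$
L\ge c\,M^{-4(2n+sk+2)}. \tag{25}
$$

The block with $n=2$ and $M=\lceil C\sqrt\Lambda\,\rceil$ is omitted if $C$ is large. So $L\ge c\Lambda^{-b}$, where $b>0$ depends only on $p$ and $s$.

Now fix $n$ so large that $d\ell/2\ge b/\eta$. Put $M_1=\lfloor c_1\sqrt\Lambda\rfloor$, with $c_1$ so small that every term of the $(n,M_1)$ block has decay rate at most $\Lambda$. There are three possibilities.

If $K<k$, the $(n,M_0(n))$ block is omitted, and $L\ge c$ by (25). If $M_1<M_0(n)$, then $\Lambda$ is bounded, and again $L\ge c$. Otherwise the whole $(n,M_1)$ block is kept. Then $N(\Lambda,K)\ge M_1^{d\ell}\ge c\Lambda^{b/\eta}$, so

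$$
L\ge c\Lambda^{-b}\ge c\,N(\Lambda,K)^{-\eta}.
$$

The argument is the same when the sum of the rates is replaced by their maximum. ∎

## VI. EXAMPLE

Krener's example [2] is the rod

$$
\frac{\partial z}{\partial t}=\frac{\partial^2z}{\partial x^2}+z^2+u .
$$

We take small initial states in $L^2$. Then $d=1$, $p=2$ and $s=0$, so $s_c=-3/2$, $\gamma=3/2$ and $\gamma'=2$. In the sense of Theorem 1, the best partial feedback with $N$ terms loses $N^{-3}$. The best polynomial feedback obeying the gain bound loses $N^{-4}$.

For comparison, drop the term $z^2$. Leaving the mode $j\geq1$ uncontrolled then costs an extra

$$
\frac12\Big(\frac1{2|\lambda_j|}-P_j\Big)\zeta_j^2=O(j^{-6})\,\zeta_j^2 .
$$

So the linear rod loses only $O(N^{-6})$ with $N$ terms.

The simplest nonlinear terms show why $h$ charges the smaller frequency of a merger only once. Applying (10) to the words $(j,-j)$ and $(-j,j)$ shows that $\kappa$ contains

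$$
-\frac{1+2P_j}{1+2\omega_j}\ \zeta_j^2\,\phi_0 .
$$

This coefficient is of order $j^{-2}$, like that of the linear term $-P_j\zeta_j\phi_j$. Accordingly $q(j,-j)=q(j)=\langle j\rangle$, whereas an ordinary hyperbolic cross would charge $\langle j\rangle^2$. The same coefficient shows that $\kappa$ is not holomorphic near $0$ in $H^\tau$ for any $\tau<-1$. This is why the bound of [9] gives no rate for $L^2$ data.

The blocks of Section V show what goes wrong with decay rates. A block of degree $k$ has $M^{k-1}$ terms, with coefficients of order $M^{-2(k-1)}$. Their decay rates are of order $M^2$ for every fixed $k$. So a threshold that admits the linear terms up to frequency $M$ also admits a very large number of much smaller terms.

The table lists the loss exponents of some other plants.

| Reaction | Control | $d$ | $s$ | Partial, $2\gamma$ | Polynomial, $2\gamma'$ |
|---|---|---|---|---|---|
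| $z^2$ | distributed | 1 | 0 | 3 | 4 |
| $z^2$ | one uniform heater | 1 | 0 | 3 | 4 |
| $z^2$ | distributed | 1 | 1 | 5 | 6 |
| $z^2$ | distributed | 2 | 0 | 1 | 2 |
| $z-z^3$ | distributed | 1 | 0 | 1 | 2 |
| $z-z^3$ | distributed | 3 | 1 | 1/3 | 2/3 |

## VII. CONCLUSION

For polynomial reaction-diffusion equations on a cube with modal control, we have found how the loss near the origin depends on the number of terms in the feedback. The exponent is determined by the dimension and by the distance from the state space to the scaling-critical one. The terms should be selected by a product of frequencies instead of a sum of decay rates. Sampling the small terms and rescaling the survivors improves the exponent further, and under the gain bound no polynomial feedback has a better one.

We have counted the terms of the feedback, not the work needed to compute them, and the count refers to the cosine basis. Our proofs use the fact that frequencies add under multiplication and are preserved by the control operator. Whether the same exponents hold for localized actuators or for boundary control remains open.
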